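# A Sharp Threshold for Identifying Client Data in Partial-Sharing Online Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks when the messages of partial-sharing online federated learning (PSO-Fed) determine a client's raw data. We consider cosine random Fourier features, tapped-delay-line regressors, continuously distributed data, and an observer who knows the features and sees one client's messages exactly. Suppose that $C$ of $K$ clients are polled at random in each round and exchange consecutive blocks of $M$ out of $D$ model entries. We prove a zero–one law as $D/M\to\infty$. If $CM/K$ stays above 2 by a fixed margin, all but a vanishing fraction of the input–output pairs are uniquely determined, including those from rounds in which the client was silent. If it stays below 2 by a fixed margin, only a vanishing fraction are. Hence PSO-Fed can reveal more than its full-sharing counterpart, which exposes at most a fraction $C/K$. We also find the threshold for overlapping blocks. Under full participation, three entries per message determine the whole stream for every $D>3$, whereas two determine no input. Above the threshold, for non-overlapping blocks and a known initial model, we give a real-time decoder whose systems have sizes independent of $D$.**

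***Index Terms*—Online federated learning, partial sharing, random Fourier features, data reconstruction, identifiability, bipartite matching.**

## I. Introduction

Federated learning (FL) lets devices train a common model while keeping their data. For devices with streaming data and little bandwidth, Gogineni, Werner, Huang, and Kuh [1] proposed PSO-Fed, which performs kernel regression with random Fourier features (RFF) [2]. It departs from its full-sharing baseline, Online-Fed, in two ways. A message carries only a small window of the model, and clients continue to learn while they are not polled.

These two features interact. In Online-Fed, a download overwrites the whole local model, so nothing learned in an idle round reaches the server. In PSO-Fed, the upload window is shifted relative to the download window. An uploaded entry may therefore carry a sum over many idle rounds. Does this summation conceal the samples, or does it publish data that full sharing would have erased?

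Reconstruction from model updates has been studied widely since [3]. Provable attacks recover a batch from a neural network gradient [4], [5], and a recent attack uses peeling ideas from erasure coding [6]. Conversely, [7] derives local non-identifiability from a rank-deficient Jacobian, assuming constant rank. These works concern batches rather than partially shared streams. In [8], partial sharing is combined with injected noise to obtain privacy.

The closest mathematical result is [9]. It implies that $2k(L+1)+1$ generic cosine moments determine every signed measure with $k$ atoms in $\mathbb R^L$. With non-overlapping windows, an entry uploaded by PSO-Fed accumulates on the order of $KD/(CM)$ samples. Applying [9] to such an upload thus requires $M$ of order $\sqrt{LKD/C}$.

This paper shows that, for almost all data, the correct threshold is $M=2K/C$, which depends on neither $D$ nor $L$. Reaching it requires joint decoding of messages that cover different stretches of time and reuse the same features. The proofs draw on three existing ideas:

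- solvability of equations through bipartite matchings [10], [11];
- separation of countably many candidates by one generic measurement, as in [9];
- the information debt of streaming codes [12].

Section II formulates the problem. Section III gives an identifiability criterion for arbitrary selection matrices. Section IV proves the threshold and presents the decoder. Section V works through examples, and Section VI concludes.

## II. Preliminaries

We first recall PSO-Fed and then rewrite its messages as a system of equations.

### A. PSO-Fed

Fix one client and drop its index. In round $n\ge1$, it receives an input $x_n$ and an output $y_n$. As in [1], the regressor is $\mathbf x_n=[x_n,\ldots,x_{n-L+1}]^{\mathrm T}$, and we take $L\ge2$. The feature vector $\mathbf z_n$ has entries $\sqrt{2/D}\cos\theta_{n,i}$, where

$$\theta_{n,i}=\mathbf v_i^{\mathrm T}\mathbf x_n+b_i,\qquad i=0,\ldots,D-1.$$

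Let $W_n$ be the predetermined support of the client's selection matrix. Put $\pi_n=1$ if the client is polled and $\pi_n=0$ if it is idle. The sequence $(\pi_n)$ is the *schedule*.

A polled client first overwrites its entries in $W_n$ with those of the server. Call the resulting model $\mathbf w_n'$, with $\mathbf w_n'=\mathbf w_n$ in idle rounds. In every round, the client computes

$$\epsilon_n=y_n-(\mathbf w_n')^{\mathrm T}\mathbf z_n,\qquad \mathbf w_{n+1}=\mathbf w_n'+\mu\epsilon_n\mathbf z_n,\tag{1}$$

with $\mu>0$. A polled client then uploads its entries in $W_{n+1}$. Initial models are fixed and public.

### B. Observation Model

The observer, for instance the server, knows $\mu$, the features, and the schedule, and sees the client's downloads and uploads. We use the following assumptions.

**A1:** The features $(\mathbf v_i,b_i)$ have a joint density and are independent of the schedule.

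**A2:** Given the features, the schedule, and the other clients' data, the stream $(x_{2-L},\ldots,x_N,y_1,\ldots,y_N)$ has a density for every $N$.

**A3:** The $\pi_n$ are independent Bernoulli variables with mean $p=C/K$. The windows are $W_n=\{n\tau,\ldots,n\tau+M-1\}\bmod D$, with $1\le\tau\le M$.

Independent clients with Gaussian autoregressive inputs and Gaussian noise, as simulated in [1], satisfy **A2**. Since only one client is considered, coordination between clients plays no role.

A quantity is *determined* by some messages if every stream producing those messages gives it the same value. It is *hidden at horizon $N$* if it has a nonzero derivative along a smooth curve of streams through the true one, all producing the same messages in rounds $1,\ldots,N$. A hidden quantity is not determined, although it may still be estimated approximately.

### C. Messages as Equations

Put $a_n=\mu\sqrt{2/D}\,\epsilon_n$, and let $\mathbf u$ collect the *variables* $x_s$ and $a_t$. An entry is *disclosed* initially and whenever it is downloaded or uploaded.

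Consider an upload of entry $i$. Let $I$ be the interval of rounds whose updates occurred since the preceding disclosure of $i$. The difference between the two disclosed values is

$$F_e(\mathbf u)=\sum_{t\in I}a_t\cos\theta_{t,i},\qquad e=(i,I).\tag{2}$$

We call $e$ an *equation*. Equations with the same entry have disjoint intervals.

Let $d_{n,i}$ be the last value of entry $i$ disclosed before update $n$, and let $P_{n,i}$ be the set of rounds $t<n$ updated since then. By (1),

$$y_n=\frac{a_n}{\mu\sqrt{2/D}}+\sqrt{\frac2D}\sum_i\cos\theta_{n,i}\Big(d_{n,i}+\sum_{t\in P_{n,i}}a_t\cos\theta_{t,i}\Big).\tag{3}$$

Downloads depend on the client only through its earlier uploads. By induction, the streams producing the observed messages correspond, through (3), exactly to the solutions of (2).

The change of variables from $y$ to $a$ is triangular, and each step is a shift followed by a constant scaling. Under **A1** and **A2**, the features and $\mathbf u$ therefore have a joint density given the schedule. We may thus discard Lebesgue-null sets, such as the zeros of a nonzero analytic function, even though $\mathbf u$ depends on the features.

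## III. Identifiability From Shared Entries

Join the equation $(i,I)$ to $a_t$ and to all components of $\mathbf x_t$, for each $t\in I$. A *subsystem* consists of finitely many equations and a set of unknown variables, with the remaining variables given. The *full system* at horizon $N$ has all equations up to round $N$ and all variables unknown.

An unknown is *loose* if some maximum matching between equations and unknowns misses it. Otherwise it is *bound*. We use two facts from the Dulmage–Mendelsohn decomposition [10], [11].

**M1:** The set $J$ of bound unknowns can be perfectly matched with a set $A$ of equations that involve no loose unknown.

**M2:** Every loose unknown lies in a set $X$ of unknowns with fewer than $|X|$ neighbors, such that $X$ and its neighbors form a connected graph.

For **M2**, take a maximum matching that misses the unknown, and let $X$ contain the unknowns reachable from it by alternating paths.

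The next lemma, proved in Appendix A, shows that reusing features causes no loss of rank.

***Lemma 1:*** If equations $A$ can be perfectly matched with variables $J$, then $\det(\partial F_A/\partial\mathbf u_J)$ is a nonzero analytic function of the features and $\mathbf u$.

***Theorem 1:*** Under **A1** and **A2**, the following hold almost surely.

(a) Every loose variable of the full system is hidden.

(b) Let $n\le N$ and $s\in P_{n,i}$. If $a_s$ is loose in the full system and no equation $(i,I)$ has $s\in I$, then the pair $(\mathbf x_n,y_n)$ is hidden.

(c) Let $e=(i,I)$ be an equation. Suppose that all its unknowns are bound in a subsystem that has no equation with entry $i$. Then this subsystem and $e$ together determine $a_t$ and $\mathbf x_t$ for all $t\in I$.

*Proof:* (a) The rank of the Jacobian never exceeds the maximum matching size. By Lemma 1, it equals this size almost surely. The solution set is then locally a manifold whose tangent space is the kernel of the Jacobian.

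Take a maximum matching that misses the variable. The matched columns span the column space, so some kernel vector is nonzero at that variable.

(b) By (a), we may assume that all components of $\mathbf x_n$ are bound. By **M1** and Lemma 1, kernel vectors vanish on them.

Take a maximum matching that misses $a_s$. Cramer's rule gives a kernel vector $\boldsymbol\xi$ whose component $\xi_{a_s}$ is the determinant in Lemma 1. Its components are trigonometric polynomials in the phases that occur in equations, and $\theta_{s,i}$ is not among these.

Differentiate (3) along $\boldsymbol\xi$. The terms containing the disclosed values vanish. Up to a constant factor, $\theta_{s,i}$ occurs only in

$$\cos\theta_{n,i}\big[\xi_{a_s}\cos\theta_{s,i}-a_s(\boldsymbol\xi^{\mathrm T}\nabla\theta_{s,i})\sin\theta_{s,i}\big].$$

The derivative is therefore not identically zero when the phases are regarded as free. For generic features, the actual phases are dense in the torus (Appendix A). Hence the derivative is a nonzero analytic function, and it is nonzero almost surely.

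(c) Take $A$ and $J$ from **M1**. For almost all features and given variables, the square map $\mathbf u_J\mapsto F_A$ is a local diffeomorphism outside a closed null set. Preimages of null sets are therefore null. By Sard's theorem, the observed value is almost surely regular, so it has countably many preimages.

This list of candidates does not involve $(\mathbf v_i,b_i)$. For a candidate $\mathbf u'$, define

$$\sigma=\sum_{t\in I}\big(a_t'\delta_{\mathbf x_t'}-a_t\delta_{\mathbf x_t}\big).$$

Then $F_e(\mathbf u')-F_e(\mathbf u)=\int\cos(\mathbf v_i^{\mathrm T}\mathbf x+b_i)\,d\sigma(\mathbf x)$. If $\sigma\ne0$, this is a nonzero analytic function of $(\mathbf v_i,b_i)$. By Fubini's theorem, almost surely every candidate that satisfies $e$ has $\sigma=0$.

The true $a_t$ are nonzero and the true inputs are distinct. Thus $(\mathbf x_t',a_t')=(\mathbf x_{\phi(t)},a_{\phi(t)})$ for a permutation $\phi$ of $I$. The first component of $\mathbf x_t'$ is the second component of $\mathbf x_{t+1}'$. This forces $\phi(t+1)=\phi(t)+1$, so $\phi$ is the identity. □

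***Corollary 1:*** Under **A1**–**A3**, the following hold almost surely.

(a) If $M\le2$, every input is hidden at every horizon.

(b) If $C=K$ and $3\le M<D$, every pair $(\mathbf x_n,y_n)$ is determined after finitely many rounds.

(c) If $M-\tau\ge L+2$, the two messages of a polled round $n$ determine $\mathbf x_n$.

*Proof:* (a) Fix $s$. Match one equation of round $t$ to $a_t$. Match the second, if present, to $x_t$ when $t>s$ and to $x_{t-1}$ when $t\le s$. All equations are matched, and $x_s$ is missed.

(b) Choose $i\in W_{n+1}\setminus W_n$ and delete all equations with entry $i$. Every round retains at least two equations, and by periodicity infinitely many retain at least three.

In round $t$, match one equation to $a_t$ and the others to the oldest unmatched inputs $x_s$ with $s\le t$. The backlog of inputs starts at $L-1$ and never grows, so these edges exist. It decreases whenever three equations are available, and so it reaches zero. All variables are then bound. Theorem 1(c) determines $a_n$ and $\mathbf x_n$ for each $n$, and (3) gives the outputs.

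(c) At least $L+2$ equations have $I=\{n\}$. Use $L+1$ of them as the subsystem and another as $e$. □

## IV. Threshold Analysis

We now treat general participation rates. Let $B=D/M$ denote the compression ratio.

### A. Disclosure Rate

Say that round $t$ *touches* the integers in $[t\tau,t\tau+M+\tau)$. Their residues form $W_t\cup W_{t+1}$. The last $\tau$ of these integers are *fresh*. A polled round yields $\tau$ *long* equations from its fresh entries and $M-\tau$ *short* equations with $I=\{t\}$.

For an interval $V$ of rounds, let $\nu(V)$ be the maximum matching size of the short equations uploaded in $V$. Define

$$\Gamma(V)=\tau\sum_{t\in V}\pi_t+\nu(V),\qquad \Lambda=\lim_{|V|\to\infty}\frac{\mathbb E\,\Gamma(V)}{|V|}.\tag{4}$$

Changing one $\pi_t$ changes $\Gamma$ by at most $g=\tau+L+1$. Call a lag $d\ge1$ *resonant* if $|d\tau-jD|<M+\tau$ for some integer $j\ge1$. Appendix B proves the following facts.

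***Lemma 2:*** Let **A3** hold and $B\ge4$.

(i) If rounds $t-d$ and $t$ touch the same entry through different integers, then $d$ is resonant. This applies whenever the common entry is fresh in round $t$. At most $10h/B$ lags $d\le h$ are resonant, and none is if $h\tau\le D/2$.

(ii) If $h\tau\ge8D$, the probability that some entry is undisclosed throughout $h$ given consecutive rounds is at most $3Be^{-ph/(4B)}$.

(iii) The limit in (4) exists, and $0\le\mathbb E\,\Gamma(V)-\Lambda|V|\le L-1$. Moreover,

$$\Lambda=\begin{cases}pM,&M-\tau\le2,\\ p\tau+p+1-(1-p)^L,&M-\tau\ge L+1.\end{cases}\tag{5}$$

***Theorem 2:*** Let **A1**–**A3** hold, with $B\ge4$ and $0<\delta\le1$. There is a constant $c$, depending only on $\delta$ and $L$, with the following property. Put

$$H=\frac{cD\ln^2B}{\min(pM,\tau)}.$$

For every $n>H$, with probability at least $1-c\ln^2B/B$:

(a) If $\Lambda\ge2+\delta$, the messages within $H$ rounds of $n$ determine $(\mathbf x_n,y_n)$. No knowledge of the client's earlier model is needed.

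(b) If $\Lambda\le2-\delta$, then $(\mathbf x_n,y_n)$ is hidden at every horizon $N\ge n$. The input $x_n$ itself is hidden if $\tau=M$, or if rounds $n,\ldots,n+L-1$ are idle.

The two parts are proved next. Implied constants depend only on $\delta$ and $L$. By enlarging $c$, we may assume that $B$ is large.

### B. Above the Threshold

*Proof of Theorem 2(a):* We divide time into frames and show that each frame has a surplus of equations. The surplus confines loose variables to the ends of the observation period.

*Step 1: Frames.* Set

$$\eta=\frac{\delta}{1000(L+1)},\qquad \ell=\Big\lceil\frac{\eta D}{\min(pM,\tau)}\Big\rceil,$$

$$r=\Big\lceil\frac{8\ln B}{\eta}\Big\rceil,\qquad m=\Big\lceil\frac{20(r+2)^2}{\delta}\Big\rceil.$$

Take $R=2m-1$ consecutive frames of $\ell$ rounds, with $n$ in frame $m$. For a suitable $c$, we have $R\ell\le H$. Assign $a_t$ and $x_t$ to the frame containing $t$. The $L-1$ preceding inputs form frame 0. Frames $r+1,\ldots,R-1$ are called *interior*.

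Let $\mathcal R$ be the set of resonant lags up to $2\ell$. By Lemma 2(i), it is empty if $\tau\le pM$, and otherwise it has at most $20\ell/B\le40\eta/p$ elements. In both cases,

$$p\ell\ge\eta B,\qquad p|\mathcal R|\le40\eta.\tag{6}$$

A polled round $t$ is *clean* if no round $t-d$ with $d\in\mathcal R$ is polled. The long equations of a clean round cover the entire preceding frame.

*Step 2: Two likely events.* For interior $j$, let $\nu_j$ be the maximum matching size of the short equations from clean rounds of frame $j$. Put

$$Y_j=\nu_j+\tau\cdot\#\{\text{clean rounds in frame }j+1\}.$$

Since $pg\le\Lambda+L+1\le(L+1)\Lambda$, Lemma 2(iii) and (6) give

$$\mathbb EY_j\ge\Lambda\ell-40\eta pg\ell\ge\Lambda\ell(1-\delta/25).$$

The variable $Y_j$ depends on at most $4\ell$ polling indicators. Flipping $\pi_s$ changes it by at most $g(1+\sum_{d\in\mathcal R}\pi_{s+d})$, whose second moment is at most $2g^2$. The Efron–Stein inequality [13] bounds the variance by $p(1-p)$ times the sum of these second moments. Hence

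$$\operatorname{Var}Y_j\le8\ell pg^2=O(\Lambda^2\ell/p).$$

By Chebyshev's inequality and (6), with probability $1-O(1/B)$,

$$Y_j\ge\Lambda\ell(1-\delta/10)\ge(2+\delta/2)\ell.\tag{7}$$

By Lemma 2(ii), any given $r$ consecutive frames disclose every entry, except with probability $3/B$. A union bound makes both properties hold throughout, except with probability $O(R/B)=O(\ln^2B/B)$. Assume from now on that they do.

*Step 3: Locating the loose variables.* Let $M'=\min(M-\tau,L+1)$. From each clean round $t$ in frames $r+1,\ldots,R$, retain the equations for the integers in $[t\tau+M-M',t\tau+M+\tau)$. This preserves $\nu_j$, because the short equations of one round share the same $L+1$ neighbors. Each retained equation is observed within the $R$ frames, and its variables lie in at most $r+2$ consecutive frames.

Fix an entry $i$ and delete its equations, obtaining a subsystem $\mathcal E_i$. Two clean rounds in one frame can touch $i$ only through the same integer. Thus at most $\lceil(M'+\tau)/\tau\rceil\le L+2$ equations are deleted per frame.

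Let $X$ be a set given by **M2** for $\mathcal E_i$, and let $X_j$ be its part in frame $j$. Suppose that $j$ is interior and $X_j\ne\emptyset$. Every retained long equation of frame $j+1$ is adjacent to $X_j$. In a matching of size $\nu_j$, at most $2\ell-|X_j|+L-1$ short equations are matched outside $X_j$. After the deletions, $X_j$ therefore has at least

$$Y_j-2\ell+|X_j|-(L-1)-2(L+2)\ge|X_j|+\delta\ell/4$$

neighbors. The neighbors counted for different $j$ are distinct.

The $r+2$ non-interior frames have at most $2\ell$ variables each. Since $X$ has fewer than $|X|$ neighbors, it must meet one of these frames. For the same reason, it meets at most $(r+2)(1+8/\delta)$ frames in total.

By connectedness, $X$ lies within $9(r+2)^2/\delta$ frames of a non-interior frame. Consequently, all variables in frames $m-2r,\ldots,m+1$ are bound in every $\mathcal E_i$.

*Step 4: Uniqueness.* Let $m-r\le j\le m$. Since $\nu_j\le2\ell+L-1$, (7) forces a clean round in frame $j+1$. Take one of its long equations $(i,I)$. It covers frame $j$, and its variables are bound in $\mathcal E_i$. Theorem 1(c) determines them.

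Thus $a_t$ and $\mathbf x_t$ are determined throughout frames $m-r,\ldots,m$. Every entry is disclosed in frames $m-r,\ldots,m-1$, so (3) determines $y_n$. □

### C. Below the Threshold

*Proof of Theorem 2(b):* Let $h=\lceil c_1\ln B/p\rceil$ for a large constant $c_1$, and let $Z=[n-h,n+L]$. We may assume that $h>L$ and $n>4h$. Consider two events.

**E1:** Every interval $V$ that meets $Z$ and has $|V|\ge h$ satisfies $\Gamma(V)<2|V|-L+1$.

**E2:** No two polled rounds in $[n-2h,n+2h]$ are separated by a resonant lag.

*Step 1: Both events are likely.* By Lemma 2(i), **E2** fails with probability at most $(4h+1)p^2\cdot40h/B=O(\ln^2B/B)$.

For **E1**, divide time into cells of $q=\lceil1/p\rceil$ rounds. Enlarge a violating interval to the smallest union $\bar V$ of cells containing it. If $\bar V$ has $k$ cells, then $k\ge h/q\ge(c_1/2)\ln B$, and

$$\Gamma(\bar V)-\mathbb E\,\Gamma(\bar V)\ge\delta kq-4q-2L\ge\delta kq/2.$$

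The Doob martingale of $\Gamma(\bar V)$ has increments at most $g$ and total conditional variance at most $pg^2kq$. Freedman's inequality [14] bounds the probability of an upward deviation $t$ by

$$\exp\Big(-\frac{t^2}{2pg^2kq+2gt/3}\Big).$$

Here $g\le(L+3)/p$, because $p\tau<2$. For $t=\delta kq/2$, the bound is at most $e^{-c_2k}$, with $c_2=c_2(\delta,L)>0$. At most $5k$ intervals of $k$ cells meet $Z$. Summing over $k$ shows that **E1** fails with probability $O(1/B)$ when $c_1$ is large.

*Step 2: Loose variables.* Assume **E1** and **E2**. Every long equation meeting $Z$ has length at least $h$. Otherwise its upload and the preceding disclosure would violate **E2**.

Fix any horizon, and take $A$ and $J$ from **M1** for the full system. Suppose that a long equation in $A$ meets $Z$. Let $V=[\alpha,\beta]$ be the maximal interval that contains its rounds and is covered by long equations in $A$. Then $|V|\ge h$.

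The variables $a_t$ with $t\in V$ and $x_t$ with $\alpha\le t\le\beta-L+1$ all belong to $J$. They are matched to equations of $A$ whose intervals meet $V$. By maximality, those intervals lie in $V$. Hence $\Gamma(V)\ge2|V|-L+1$, contradicting **E1**.

Thus no long equation in $A$ meets $Z$. It follows that $a_s$ is loose for each idle $s\in[n-h,n]$. It also follows that $x_n$ is loose whenever no short equation involves it. Theorem 1(a) gives the claims about $x_n$, which settles the case $\tau=M$.

*Step 3: Overlapping windows.* If $\tau<M$, then $\Lambda\ge2p$, so $p\le1-\delta/2$. We need an idle round $s\in[n-h,n-1]$ and a polled round $t\in[n+2,n+h]$ whose predecessor is idle. Both exist except with probability at most

$$p^h+(1-p\delta/2)^{\lfloor h/2\rfloor}=O(1/B).$$

Let $i$ be a fresh entry of round $t-1$. It lies in $W_t$ and is overwritten in round $t$. By Lemma 2(i) and **E2**, it is not disclosed in rounds $n-2h,\ldots,t-1$. Thus $s\in P_{n,i}$, and no equation with entry $i$ covers $s$. Theorem 1(b) completes the proof. □

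### D. Real-Time Reconstruction

Theorem 2(a) involves large systems and does not bound their conditioning. An observer who starts at round 1 can work with small systems instead.

> **Algorithm 1:** Real-time reconstruction for $\tau=M$.
>
> **Initialization:** Set $n_0=0$ and $S=1-L$. The model $\mathbf w_1$ is known.
>
> **For** $n=1,2,\ldots$, set $S\leftarrow S+M\pi_n-2$. **If** $S\ge1$:
>
> 1. Form the equations $w_{n'+1,i}-w_{n_0+1,i}=\sum_{t=n_0+1}^{n'}a_t\cos\theta_{t,i}$, one for each entry $i$ uploaded in a round $n'$ of the *segment* $(n_0,n]$.
> 2. Solve for the $a_t$ and the inputs not yet known.
> 3. Replay (1) to obtain the outputs and $\mathbf w_{n+1}$.
> 4. Set $n_0\leftarrow n$ and $S\leftarrow0$.

***Theorem 3:*** Let **A1**–**A3** hold, with $\tau=M$ and $pM>2$.

(a) Almost surely, Algorithm 1 returns the true stream as long as no segment exceeds $B-1$ rounds. After the first segment, the lengths $G$ are i.i.d., with

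$$\mathbb EG\le\frac{M-2}{pM-2},\qquad \Pr(G>h)\le\exp\Big[-\frac{ph}{2}\Big(1-\frac2{pM}\Big)^2\Big]$$

for integers $h\ge1$.

(b) Suppose also that the features are i.i.d. with a fixed law. Suppose that each scalar sample has a conditional density bounded by a fixed constant, given the earlier samples and the quantities in **A2**. Let the client round its samples to multiples of $\Delta$ and then compute exactly. Let the observer see downloads exactly, but uploads only to within $\mu\sqrt{2/D}\,\Delta/(5\kappa)$.

For all $\varepsilon,Q>0$, there is a $\kappa$, independent of $D$, $\mu$, $\Delta$, and time, with the following property. If $B\ge\kappa$ and $\Delta\le1/\kappa$, a rounded version of Algorithm 1 fails at any given segment with probability at most $\varepsilon$. Here failure means that the segment is the first not recovered exactly, although the inputs and errors $\epsilon_t$ involved in it are bounded by $Q$.

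*Proof:* (a) The integers touched in at most $B-1$ consecutive rounds are distinct modulo $D$. The equations of the segment therefore have distinct entries, and each covers all earlier rounds of the segment.

Delete one equation $e$ of the last round $n$, which is polled. By the stopping rule, rounds $t,\ldots,n$ still supply at least $2(n-t+1)$ equations. The first segment as a whole supplies $L-1$ more. A set of unknowns with earliest index $t$ is adjacent to every equation uploaded from round $t$ onward, so Hall's condition holds. Theorem 1(c) now gives uniqueness.

The final value of $S$ is at most $M-2$, so Wald's identity bounds the mean. If $G>h$, the first $h$ rounds contain at most $2h/M$ polls, and Chernoff's bound gives the tail.

(b) Except with probability $\varepsilon/2$, the segment has one of finitely many polling patterns. Take $\kappa$ larger than their lengths plus one. For each pattern, write the equations as $\Phi_e=\sum_t\epsilon_t\cos\theta_{t,i}$, and let $\mathbf u$ now collect the inputs and errors involved. The form of $\Phi$ does not depend on $D$ or $\mu$.

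For almost all features and $\mathbf u$, the solution is unique by (a), and the Jacobian in the unknowns is injective by Lemma 1. Hence, for some finite $\kappa$,

$$\|\Phi(\mathbf u')-\Phi(\bar{\mathbf u})\|_\infty\ge\|\mathbf u'-\bar{\mathbf u}\|_\infty/\kappa\tag{8}$$

whenever $\|\bar{\mathbf u}-\mathbf u\|_\infty\le1/\kappa$, $\|\mathbf u'\|_\infty\le Q$, and $\mathbf u',\bar{\mathbf u}$ agree on the previously decoded inputs. Indeed, violating pairs for $\kappa\to\infty$ would have a subsequence converging to $(\mathbf u,\mathbf u)$, by uniqueness. Their normalized differences would then accumulate at a nonzero kernel vector.

Form $\mathbf u$ from the unrounded inputs and the unrounded outputs minus the client's predictions. Given the features and schedule, its density is bounded independently of $D$, $\mu$, $\Delta$, and time. The client's actual vector $\bar{\mathbf u}$ is within $\Delta/2$ of it. A single $\kappa$ therefore makes the event that $\|\mathbf u\|_\infty\le Q+1$ and (8) fails have probability at most $\varepsilon/2$.

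The observer chooses any $\mathbf u'$ bounded by $Q$ that fits the uploads within their tolerance. By (8), its error is at most $2\Delta/5$. Rounding recovers the inputs. Replaying (1), and rounding each output before using it, recovers the outputs and the model exactly. □

Thus a fixed number of extra bits achieves any prescribed failure probability per segment. A correctly decoded segment passes no numerical error to the next.

## V. Numerical Examples

We evaluate the results for $K=100$ and $L=4$, as in [1]. These are consequences of the theorems, not simulations.

1) With $D=200$ and full participation, two entries per message determine no input. Three entries, a 98.5% reduction in communication, determine the entire stream.

2) With $C=4$, $D=200$, $M=40$, and $\tau\le34$, every polled regressor is determined. These regressors contain a fraction $1-0.96^4\approx15\%$ of all inputs.

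3) With $C=4$, $\tau=M$, and $D\to\infty$, the expected long-run fraction of determined pairs tends to zero for $M\le49$. It tends to one for each fixed $M\ge51$. Online-Fed sends all $D$ entries yet determines at most 4% of the pairs, since idle outputs never enter its messages.

The bounds of Theorem 2 are informative only for large $D/M$. They make no numerical prediction at the ratio $D/M=5$ of the second example.

## VI. Conclusions

Under **A1**–**A3** and for large $D/M$, the messages of PSO-Fed pass from determining almost no input–output pairs to determining almost all of them as $\Lambda$ crosses 2. For non-overlapping windows, $\Lambda$ is the average number of entries that a client uploads per round. Above this threshold, summing samples over long idle periods does not prevent their identification.

The converse rules out exact identification only and is not a statistical privacy guarantee. The critical case $\Lambda=2$, secure aggregation, and the event-triggered variant in [1] remain open.

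## Appendix A: Proof of Lemma 1

Write $\mathbf v_i=[v_{i,0},\ldots,v_{i,L-1}]^{\mathrm T}$.

*Density of the phases.* Suppose that the $v_{i,0}$ are rationally independent. Consider a nontrivial integer combination $\sum q_{t,i}\theta_{t,i}$, and let $t$ be the latest round occurring in it. The coefficient of $x_t$ is $\sum_iq_{t,i}v_{i,0}\ne0$, so the combination is not constant. By Kronecker's theorem, the vector of all phases is dense in the torus as the inputs vary.

*Reduction to one term per row.* Set all $a_t=1$. The Jacobian row of $(i,I)$ is

$$\sum_{t\in I}\big(\cos\theta_{t,i}\,\nabla a_t-\sin\theta_{t,i}\,\nabla\theta_{t,i}\big).$$

Each pair $(t,i)$ occurs in at most one row. The determinant is therefore affine in each pair $(\cos\theta_{t,i},\sin\theta_{t,i})$. If it vanished for all inputs, it would vanish on the torus. An affine function that vanishes on a circle is zero, so the determinant would vanish for arbitrary real values of these pairs.

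Choose these values as follows. A row matched to $a_t$ becomes $\nabla a_t$. A row matched to $x_s$ becomes $\nabla\theta_{t,i}$, for some $t\in I$ with $0\le t-s<L$. Up to sign, the determinant reduces to that of the matrix with entries $v_{i,t-s}$, taken as zero outside this range. Its rows are distinct pairs $(t,i)$, and its support contains a perfect matching. It suffices to show that this determinant is a nonzero polynomial in the frequencies, since we can then choose frequencies that also satisfy the independence condition.

*A unique leading term.* Substitute $v_{i,j}=\zeta^{(j+i/D)^2}$, and give row $(t,i)$ the position $\omega=t+i/D$. The positions are distinct. The entry in column $s$ is $\zeta^{(\omega-s)^2}$ if $0\le\omega-s<L$, and zero otherwise.

Suppose that a matching joins $\omega$ to $s'$ and $\omega'$ to $s$, where $\omega<\omega'$ and $s<s'$. Exchanging the partners preserves admissibility and lowers the total exponent by $2(\omega'-\omega)(s'-s)>0$. The order-preserving matching thus gives the unique term of lowest exponent. The determinant is nonzero for small $\zeta>0$. □

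## Appendix B: Proof of Lemma 2

(i) The difference of the two integers is a nonzero multiple $jD$ that lies strictly within $M+\tau$ of $d\tau$. It exceeds $-M$, so $j\ge1$. A fresh integer exceeds all integers touched earlier, which gives the second claim.

For a resonant $d\le h$, we have $jD<h\tau+2M\le h\tau+D/2$. This is impossible if $h\tau\le D/2$, and otherwise it gives $j<2h\tau/D$. Each $j$ accounts for at most $2M/\tau+3\le5M/\tau$ lags.

(ii) Cover the entries by at most $3B$ arcs $[q,q+\lceil M/2\rceil)$. Round $t$ touches the whole arc if, for some integer $j$,

$$t\tau\in[q+jD-\lfloor M/2\rfloor-\tau,\;q+jD].$$

These ranges are disjoint, and each contains at least $M/(2\tau)$ multiples of $\tau$. During $h$ rounds, at least $h\tau/D-3\ge h\tau/(2D)$ ranges are traversed completely. Thus at least $h/(4B)$ rounds touch the whole arc. All of them are idle with probability at most $e^{-ph/(4B)}$.

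(iii) Let $f(h)=\mathbb E\,\nu([1,h])$. The short equations of two adjacent intervals share at most $L-1$ variables. Hence $f$ is subadditive and $f-(L-1)$ is superadditive. Fekete's lemma gives the limit and both bounds.

If $M-\tau\le2$, all short equations of round $t$ can be matched within $\{a_t,x_t\}$. If $M-\tau\ge L+1$, every variable adjacent to a short equation can be matched. The $a_t$ and $x_t$ have this adjacency with probabilities $p$ and $1-(1-p)^L$, respectively. This proves (5). □

## References

[1] V. C. Gogineni, S. Werner, Y.-F. Huang, and A. Kuh, "Communication-efficient online federated learning strategies for kernel regression," *IEEE Internet Things J.*, vol. 10, no. 5, 2023.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NeurIPS*, 2007.

[3] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," in *Proc. NeurIPS*, 2019.

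[4] Z. Wang, J. D. Lee, and Q. Lei, "Reconstructing training data from model gradient, provably," in *Proc. AISTATS*, 2023.

[5] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev, "SPEAR: Exact gradient inversion of batches in federated learning," in *Proc. NeurIPS*, 2024.

[6] S. Shariati and M. Alambardar Meybodi, "Cascading gradient inversion via LT-code inspired peeling in federated learning," arXiv:2609.09659, 2026.

[7] X. Zhang, M. Xu, W. Chen, and Q. Yang, "Mitigating data reconstruction attacks in federated learning: Conditions, bounds, and theoretical guarantees," arXiv:2407.16735.

[8] V. C. Gogineni, A. Moradi, N. K. D. Venkategowda, and S. Werner, "Communication-efficient and privacy-aware distributed learning," *IEEE Trans. Signal Inf. Process. Netw.*, 2023.

[9] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

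[10] A. L. Dulmage and N. S. Mendelsohn, "Coverings of bipartite graphs," *Canad. J. Math.*, vol. 10, pp. 517–534, 1958.

[11] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[12] E. Martinian, "Dynamic information and constraints in source and channel coding," Ph.D. dissertation, MIT, 2004.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, pp. 100–118, 1975.
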